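# A Near-Optimal Higher-Order Smoothing Method for Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the dimension-free number of component evaluations needed to minimize the maximum of $m$ convex functions with $L$-Lipschitz $p$th derivatives, for every $p\ge2$. An evaluation returns the derivatives of one component up to order $p$. If a minimizer lies within distance $R$ and $K=LR^{p+1}/\varepsilon$ is large, the number needed for accuracy $\varepsilon$ is
$$mK^{2/(3p+3)}+m^{(3p-1)/(3p+1)}K^{2/(3p+1)}.$$
A randomized exponential smoothing method attains this bound. In high dimension no randomized method does better, and deterministic methods need order $mK^{2/(3p+1)}$ evaluations. We obtain corresponding bounds for the smoothing function at every value of its parameter, and for strongly convex problems. Only evaluations are counted, not arithmetic operations.

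**Keywords:** minimax, smoothing method, higher-order methods, oracle complexity

## 1. Introduction

This paper concerns the problem
$$\text{minimize } f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x), \tag{1}$$
where $m\ge2$ and each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz $p$th derivative, $p\ge2$. A *query* $(i,x)$ returns the value of $f_i$ at $x$ and its derivatives up to order $p$.

Xu [15] proposed to solve (1) by taking damped Newton steps on the exponential smoothing function of Kort and Bertsekas [8] while reducing its parameter geometrically. Up to an additive constant, that function is
$$F_\mu(x)=\mu\ln\Big(\frac1m\sum_{i=1}^m\exp\frac{f_i(x)}{\mu}\Big). \tag{2}$$
Its limits are $F_0=f$ and $F_\infty=\frac1m\sum_if_i$.

The analysis in [15] gives no rate and leaves local convergence open. It also requires a bound on $\nabla^2F_\mu$ that is uniform in $\mu$. This fails already for $f_{1,2}(x)=x^2/2\pm x$, where $F_\mu''(0)=1+1/\mu$. We take up the underlying question: how much can second and higher derivatives achieve on (1), and can smoothing achieve it?

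Suppose that $F_\mu$ has a minimizer of norm at most $R$. Put $K=LR^{p+1}/\varepsilon\ge1$ and
$$N_\mu=\Big(\frac{LR^{p+1}}{\varepsilon+\mu\ln m}\Big)^{\frac2{3p+3}}+\Big(\frac{LR^{p+1}}{m\varepsilon}\Big)^{\frac2{3p+1}},\qquad 0\le\mu\le\infty. \tag{3}$$
We show that $m(1+N_\mu)$ expected queries, up to logarithmic factors, suffice to minimize $F_\mu$ to accuracy $\varepsilon$ (Theorem 3.1). In high dimension, order $mN_\mu$ queries are necessary once $N_\mu$ exceeds a constant (Theorem 4.1).

For problem (1) the orders are as follows.

| | Randomized complexity, up to logarithms | Deterministic lower bound |
|---|---|---|
| $p=2$ | $mK^{2/9}+m^{5/7}K^{2/7}$ | $mK^{2/7}$ |
| $p=3$ | $mK^{1/6}+m^{4/5}K^{1/5}$ | $mK^{1/5}$ |

In both rows, values, gradients and Hessians suffice, and the subproblems are explicit convex programs. For $p=3$, doing without third derivatives puts the range of $f$ on the initial ball inside a logarithm. For strongly convex problems, a restarted method ends with a superlinear phase of $O(m\ln\ln(1/\varepsilon))$ queries, and this order is optimal as $\varepsilon\to0$ (Theorems 3.2 and 4.2). The upper bounds concern a new algorithm, not the iteration of [15].

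For a single smooth function the optimal exponent of $K$ is $2/(3p+1)$; see [1, 2, 10]. Doikov and Nesterov [7] give higher-order methods that cover (1), but these evaluate all components at each step. The closest work on (1) is by Carmon, Jambulapati, Jin and Sidford. For components with Lipschitz gradients they prove the lower bound $m\varepsilon^{-1/3}+\sqrt{m/\varepsilon}$ [4]. If the components are also Lipschitz, they prove the first-order upper bound $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ [5]. Zhang, Chen, Li and Zhang [16] settle the second-order complexity of convex averages up to logarithms. That is the case $p=2$, $\mu=\infty$ of (3), for which we claim no novelty.

Several of our tools come from earlier work. The outer iteration is a form of ball acceleration [3], analyzed by the damping idea of [2]. Applying it to (2) on small balls is due to [4, 5]. The inner iteration is related to the incremental methods of [9, 13]. Second-order lower models of another kind appear in [6]. Our main new tools are convex lower models of every order whose error can be partly recovered by one further query. With them, the large Hessian of $F_\mu$ never enters the analysis.

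Section 2 treats the smoothing function and the models. Section 3 gives the algorithm and its convergence, Section 4 the lower bounds, and Section 5 some remarks. Norms are Euclidean, with induced norms for derivatives. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

## 2. The smoothing function and its lower models

For $u\in\mathbb R^m$ let $S_\mu(u)=\mu\ln(\frac1m\sum_ie^{u_i/\mu})$, with the maximum at $\mu=0$ and the mean at $\mu=\infty$. For $\mu>0$ its gradient has entries $\lambda_i=e^{u_i/\mu}/\sum_je^{u_j/\mu}$.

**Proposition 2.1.**

(i) *$S_\mu$ is convex and nondecreasing in each $u_i$, and $S_\mu(u+t\mathbf 1)=S_\mu(u)+t$. It is nonincreasing in $\mu$, and $S_\mu\ge S_0-\mu\ln m$.*

(ii) *If $\mu>0$ and $0\le v_i\le\mu$ for all $i$, then $S_\mu(u+v)\le S_\mu(u)+2\sum_i\lambda_iv_i$.*

**Proof:** Part (i) is standard. For (ii), write $S_\mu(u+v)-S_\mu(u)=\mu\ln\sum_i\lambda_ie^{v_i/\mu}$ and use $e^t\le1+2t$ on $[0,1]$. The case $\mu=\infty$ is immediate. □

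In the rest of this section, $h$ is convex on $\mathbb R^n$ with an $L$-Lipschitz $p$th derivative, and $B$ is a closed ball of radius $\rho$.

**Definition 2.1.** A *model rule* with constants $\theta\in(0,1]$, $c_0>0$ and $c_1\ge1$ constructs, from one query of $h$ at $y\in B$, a convex function $\psi_y:\mathbb R^n\to\mathbb R$. With $\ell=c_1L\rho^{p-1}$, we require for all $x,y,z\in B$:

(M1) $\psi_y(z)\le h(z)$.

(M2) $h(y+\theta(z-y))\le(1-\theta)h(y)+\theta\big(\psi_y(z)+\ell\rho^2\big)$.

(M3) If $a$ is an affine minorant of $\psi_y$ on $\mathbb R^n$ with $a(x)=\psi_y(x)$, then
$$\max\{\psi_y(z),\psi_x(z)\}\ge a(z)+c_0\big(h(x)-\psi_y(x)\big)-\ell\|z-x\|^2 .$$

Property (M3) says that a query at $x$ recovers a fixed fraction of the model error on a whole neighborhood of $x$. The size of that neighborhood does not depend on the gradient or the Hessian of $h$.

**Lemma 2.1.** *For every $p\ge2$ there is a model rule with $\theta=1$ and with $c_0,c_1$ depending only on $p$.*

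**Proof:** By scaling, assume $L=\rho=1$. Let $P$ be the Taylor polynomial of $h$ of degree $p$ at $y$, and let $\omega=6^{p-1}$. Define
$$a_w(x)=P(w)+\nabla P(w)^T(x-w)-2\omega\|w-y\|^2,\qquad \psi_y=\max_{\|w-y\|\le6}a_w. \tag{4}$$
Let $h_w$ be the linearization of $h$ at $w$. If $s=\|w-y\|\le6$, the linearizations of $h$ and $P$ at $w$ differ on $B$ by at most
$$\frac{s^{p+1}}{(p+1)!}+\frac{s^p(2+s)}{p!}\le\omega s^2 .$$
Hence
$$h_w-3\omega\|w-y\|^2\le a_w\le h_w-\omega\|w-y\|^2\quad\text{on }B. \tag{5}$$
Using $h_w\le h$, and taking $w=x$ for the lower bound, we get
$$h(x)-3\omega\|x-y\|^2\le\psi_y(x)\le h(x),\qquad x\in B. \tag{6}$$
This proves (M1) and (M2) with $c_1=12\omega$.

For (M3), let $w$ attain the maximum in (4) at $x$. By (5) and (6), $\|w-y\|\le\sqrt{12}<4$. Put $d=x-z$, $g=h-h_w\ge0$, and
$$\eta=h(z)-a_w(z)+\|d\|^2\ \ge\ g(z)+\omega\|w-y\|^2+\|d\|^2 .$$
We claim that $g(x)\le C\eta$.

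Consider
$$\varphi(t,r)=g\big(w+td+r(z-w)\big).$$
This function is convex and nonnegative, and it vanishes together with its gradient at $(0,0)$. Also $\varphi(0,1)\le\eta$ and $\varphi(1,1)=g(x)$.

For $0<s\le1$ the point $w'=w+sd$ is admissible in (4), so $a_{w'}(x)\le a_w(x)$. By (5), $h_{w'}(x)-h_w(x)\le3\omega\|w'-y\|^2\le C\eta$. In terms of $\varphi$,
$$\varphi(s,0)+(1-s)\varphi_t(s,0)+\varphi_r(s,0)\le C\eta. \tag{7}$$

Within distance 12 of $y$, the matrix $\nabla^2(h-P)$ is bounded by $C$ and is $C$-Lipschitz. Since $\|d\|^2\le\eta$, on $[-1,1]^2$ the function $\varphi_{tt}$ is a polynomial plus a term that is bounded by $C\eta$ and is $C\eta$-Lipschitz in $r$. Integrating twice in $t$ gives
$$\varphi(t,r)=\varphi(0,r)+t\varphi_t(0,r)+\Pi(t,r)+E(t,r),\qquad \Pi=\sum_{k\ge2,\ k+l\le p}\pi_{kl}t^kr^l, \tag{8}$$
where $|E|,|E_t|,|E_r|\le C\eta$.

Let $W=\varphi(s,0)+\eta$. By convexity, $0\le\varphi\le W$ on the triangle with vertices $(0,0),(s,0),(0,1)$. Apply (8) to $\varphi(2st,r)-2\varphi(st,r)+\varphi(0,r)$. It follows that the polynomial
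$$\sum_{k,l}(2^k-2)s^k\pi_{kl}t^kr^l$$
is bounded in absolute value by $CW$ on $[0,\frac14]\times[0,\frac12]$. All norms on polynomials of degree at most $p$ in two variables are equivalent. Therefore, with $C$ independent of $s$,
$$s^k|\pi_{kl}|\le CW. \tag{9}$$

From (8), (9) and $\nabla\varphi(0,0)=0$ we obtain
$$|s\varphi_t(-s,0)|\le CW,\qquad|\varphi_r(s,0)+\varphi_r(-s,0)|\le CW .$$
Convexity gives
$$\eta\ge\varphi(0,1)\ge\varphi(-s,0)+s\varphi_t(-s,0)+\varphi_r(-s,0).$$
Thus $\varphi_r(-s,0)\le CW$, and so $\varphi_r(s,0)\ge-C'W$ for some $C'\ge1$ depending only on $p$. Since $\varphi_t(s,0)\ge\varphi(s,0)/s$, inequality (7) yields
$$\varphi(s,0)/s\le C\eta+C'\big(\varphi(s,0)+\eta\big).$$
Choose $s=1/(2C')$. Then $W\le C\eta$, and (9) gives $|\pi_{kl}|\le C\eta$. By (8),
$$g(x)\le\varphi(1,1)+\varphi(-1,1)\le2\varphi(0,1)+C\eta\le C\eta,$$
which is the claim.

By (5), $h(x)-\psi_y(x)\le g(x)+3\omega\|w-y\|^2\le C\eta$. That is, for some $c_0>0$,
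$$h(z)\ge a_w(z)+c_0\big(h(x)-\psi_y(x)\big)-\|d\|^2 .$$
By (6), $\psi_x(z)\ge h(z)-3\omega\|d\|^2$. So (M3) holds for each $a_w$ that is active at $x$. By the subdifferential formula for a maximum over a compact set, every $a$ in (M3) is a convex combination of these. □

For $p=2$ the maximum in (4) can be computed. With $H=\nabla^2h(y)$ and $y+d\in B$,
$$\psi_y(y+d)=h(y)+\nabla h(y)^Td+\tfrac12d^TH(H+24L\rho I)^{-1}Hd .$$

A similar quadratic works for $p=3$. We use Nesterov's observation that the Hessian of a convex function controls its third derivative [11].

**Lemma 2.2.** *Let $p=3$, $H=\nabla^2h(y)$ and $Q=\frac14H(H+6L\rho^2I)^{-1}H$. Then*
$$\psi_y(y+d)=h(y)+\nabla h(y)^Td+\tfrac12d^TQd$$
*is a model rule with $\theta=1/6$, $c_0=1/24$ and $c_1=11$.*

**Proof:** Again take $L=\rho=1$. Taylor's formula and $\nabla^2h(y\pm2d)\succeq0$ give
$$\pm D^3h(y)[d]\preceq H/2+\|d\|^2I .$$
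As $H\preceq4Q+6I$, it follows that
$$\nabla^2h(y+d)\preceq\tfrac32H+24I\preceq 6Q+33I=:\bar Q\qquad(\|d\|\le4). \tag{10}$$
Property (M2) follows by expanding $h(y+\theta(z-y))$ to second order.

Let $g(d)=h(y+d)-h(y)-\nabla h(y)^Td\ge0$. For $\|d\|\le4$ take $v=\frac14(H+6I)^{-1}Hd$. Then $\|v\|,\|d-v\|\le4$, and
$$\begin{aligned}g(d)\ge\nabla g(v)^T(d-v)&\ge v^TH(d-v)-\tfrac12v^T(H/2+16I)v-\tfrac83\|v\|^2\\&\ge v^THd-2v^T(H+6I)v=\tfrac12d^TQd .\end{aligned}$$
So $E=h-\psi_y$ is nonnegative within distance 4 of $y$. This proves (M1).

Now let $d=x-z$. By (10),
$$E(x)\le E(z+d)+E(z-d)\le2E(z)+d^T\bar Qd,\qquad \psi_x(z)\ge h(z)-\tfrac12d^T\bar Qd .$$
Hence $\psi_x(z)-\psi_y(z)\ge E(x)/2-d^T\bar Qd$. Since $\psi_y(z)-a(z)=\frac12d^TQd$,
$$\tfrac{11}{12}\psi_y(z)+\tfrac1{12}\psi_x(z)\ge a(z)+E(x)/24-3\|d\|^2,$$
which implies (M3). □

## 3. The algorithm and its convergence

Fix $\mu\in[0,\infty]$ and one of the two model rules. We assume the following.

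**Assumption (A):** Each $f_i$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz $p$th derivative.

**Assumption (B):** $F_\mu$ attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le R$.

The inner procedure receives a ball $B$ with center $y$ and radius $\rho$, and parameters $\nu,\gamma,\delta$. It approximately minimizes
$$G(x)=F_\nu(x)+\tfrac\gamma2\|x-y\|^2$$
on $B$. It keeps, for each $i$, the maximum $\Psi_i$ of all models of $f_i$ obtained during the call. Put
$$M(x)=S_\nu(\Psi_1(x),\dots,\Psi_m(x))+\tfrac\gamma2\|x-y\|^2,\qquad b=\min_BM .$$
By (M1), $b\le\min_BG$, and $b$ never decreases.

**The Inner Procedure**

**Step A (Warm-up).** Set $u=y$ and query all components at $u$. While $G(u)-b>2\ell\rho^2$, take a minimizer $x$ of $M$ on $B$, replace $u$ by $u+\theta(x-u)$, and query all components there.

**Step B (Termination check).** If $G(u)-b\le\delta$, return $u$.

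**Step C (Sampling).** For $t=1,\dots,m$, do the following. Let $x^t$ minimize the current $M$ on $B$, and let $\lambda^t$ be the gradient of $S_\nu$ at $(\Psi_i(x^t))_i$. Draw $i$ with probability $\frac12(\lambda_i^t+1/m)$ and query $(i,x^t)$.

**Step D (Update).** Draw $t$ uniformly from $\{1,\dots,m\}$ and query all components at $u'=u+\theta(x^t-u)$. Replace $u$ by $u'$ if $G(u')<G(u)$. Go to Step B.

**The Algorithm**

**Step 0 (Initialization).** Run Step A on $\{\|x\|\le R\}$ with $\nu=\mu$ and $\gamma=0$. Call the result $x$, and set $\Delta=2c_1LR^{p+1}$.

**Step 1 (Parameters).** If $\Delta\le\varepsilon$, return $x$. Otherwise set $\nu=\max\{\mu,\Delta/(4\ln m)\}$, and let $T$ be the least positive integer with
$$c_1LR^{p+1}T^{-3(p+1)/2}\le\min\{\nu,\ m\Delta/(2T)\}. \tag{11}$$
Set
$$\tau=1/T,\qquad\rho=R\tau^{3/2},\qquad\gamma=\Delta/(\tau R)^2,\qquad\delta=\tau^3\Delta/2048 .$$

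**Step 2 (Acceleration).** Set $x_0=x$ and $v_0=0$. For $k=0,\dots,10T-1$:

- Call the inner procedure with center $y_k=(1-\tau)x_k+\tau v_k$, obtaining $u_k$.
- Let $x_{k+1}$ be whichever of $x_k,u_k$ has the smaller value of $F_\nu$.
- Let $v_{k+1}$ be the projection of $v_k+(u_k-y_k)/\tau$ onto $\{\|v\|\le R\}$.

**Step 3 (Reduction).** Set $x=x_{10T}$, halve $\Delta$, and go to Step 1.

Since $\gamma\rho^2=\tau\Delta$, condition (11) says exactly that
$$\ell\rho^2\le\nu,\qquad2\ell\le m\gamma. \tag{12}$$
We first bound the cost of the inner procedure.

**Proposition 3.1.** *Suppose that* (A) *holds.*

(a) *Step A uses at most $2m$ queries if $\theta=1$. For either rule it uses at most $Cm\ln\big(2+(G(y)-\min_BG)/(\ell\rho^2)\big)$ queries.*

(b) *Under* (12), *Steps B–D return $u$ with $G(u)\le\min_BG+\delta$ after at most $Cm\ln(2+\ell\rho^2/\delta)$ expected queries.*

**Proof:** Let $x$ minimize the current $M$, and put $\delta_i=f_i(x)-\Psi_i(x)\ge0$. All components have been queried at $u$. Convexity and (M2) therefore give
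$$f_i(u+\theta(x-u))\le(1-\theta)f_i(u)+\theta\big(\Psi_i(x)+\min\{\delta_i,\ell\rho^2\}\big). \tag{13}$$
Write $\Gamma=G(u)-b$.

(a) By (13) and Proposition 2.1(i),
$$G(u+\theta(x-u))\le G(u)-\theta(\Gamma-\ell\rho^2).$$
So each repetition replaces $\Gamma-\ell\rho^2$ by at most $1-\theta$ times that quantity. The same inequality shows that its initial value is at most $(G(y)-\min_BG)/\theta$. Both bounds follow.

(b) Consider one iteration of Step C, with minimizer $x$ and weights $\lambda_i$. Put $D=\sum_i\lambda_i\delta_i$. By optimality and the chain rule, there are $s_i\in\partial\Psi_i(x)$ with
$$\Big(\sum_i\lambda_is_i+\gamma(x-y)\Big)^T(z-x)\ge0\qquad(z\in B). \tag{14}$$
Each $s_i$ is a convex combination of subgradients of models that are active at $x$. If $i$ is drawn, (M3) thus shows that the new function $\Psi_i^+$ satisfies
$$\Psi_i^+(z)\ge\Psi_i(x)+s_i^T(z-x)+\big(c_0\delta_i-\ell\|z-x\|^2\big)_+ .$$
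Use the subgradient inequality for the other $\Psi_j$, the gradient inequality for $S_\nu$, and (14). For $z\in B$ this gives
$$M^+(z)\ge b+\tfrac\gamma2\|z-x\|^2+\lambda_i\big(c_0\delta_i-\ell\|z-x\|^2\big)_+\ge b+c_0\min\{\lambda_i,1/m\}\,\delta_i,$$
where the last step uses $\ell/m\le\gamma/2$. Since $(\lambda_i+1/m)\min\{\lambda_i,1/m\}\ge\lambda_i/m$, the conditional expected increase of $b$ is at least $c_0D/(2m)$.

On the other hand, (13), Proposition 2.1 and $\ell\rho^2\le\nu$ give
$$G(u+\theta(x-u))\le(1-\theta)G(u)+\theta(b+2D). \tag{15}$$

Now consider one round of Steps C and D that starts with gap $\Gamma$. Let $X\ge0$ be the decrease of $G(u)$ in the round and $Y\ge0$ the increase of $b$. Let $D_t$ be the value of $D$ at the index drawn in Step D. Summing the expected increases gives $\mathbb EY\ge\frac{c_0}2\mathbb ED_t$. By (15), $X\ge\theta(\Gamma-Y-2D_t)$. Hence
$$\Gamma\le\mathbb EX/\theta+(1+4/c_0)\mathbb EY\le C\,\mathbb E(X+Y).$$
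The new gap $\Gamma-X-Y$ therefore has expectation at most $(1-c)\Gamma$. By Markov's inequality, more than $j$ rounds occur with probability at most $\min\{1,(1-c)^j2\ell\rho^2/\delta\}$. Summing over $j$ proves the bound. □

**Lemma 3.1.** *Under* (A) *and* (B), *$F_\mu(x)\le F^*+\Delta$ whenever Step 1 begins.*

**Proof:** This holds after Step 0. Assume it at the start of a stage, and write $F=F_\nu$. By Proposition 2.1, $F_\mu-\Delta/4\le F\le F_\mu$. Put
$$e_k=F(x_k)-F^*,\qquad\Phi_k=e_k+\frac{\Delta}{2R^2}\|v_k-x^*\|^2 .$$
Then $\Phi_0\le3\Delta/2$, and $e_k$ is nonincreasing. It suffices to prove $e_{10T}\le\Delta/4$. Suppose instead that $e_k>\Delta/4$ for all $k\le10T$.

Let $\bar u=y_k+d$ be the exact minimizer in the $k$th call. There is $\beta\in(0,1]$ with $\beta\nabla F(\bar u)=-\gamma d$, where $\beta=1$ unless $\|d\|=\rho$. By convexity and $F(x^*)\le F^*$,
$$F(\bar u)\le(1-\tau)F(x_k)+\tau F^*+\nabla F(\bar u)^T\big(d+\tau(v_k-x^*)\big).$$
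Multiplying by $\beta$ and completing the square, we find
$$\beta\big(F(\bar u)-F(x_k)\big)+\frac{\Delta}{2R^2}\Big(\|v_k+d/\tau-x^*\|^2-\|v_k-x^*\|^2\Big)\le-\beta\tau e_k-\frac\gamma2\|d\|^2 .$$
The right side is at most $-\tau\Delta/4$, whether $\beta=1$ or $\|d\|=\rho$. The first term on the left is at least $\min\{F(\bar u),F(x_k)\}-F(x_k)$, and projection does not increase the distance to $x^*$. So the step with $\bar u$ in place of $u_k$ would decrease $\Phi$ by at least $\tau\Delta/4$.

Let $\xi=\tau/32$, so that $\delta=\gamma\xi^2\rho^2/2$. Strong convexity of $G$ gives $\|u_k-\bar u\|\le\xi\rho$. Thus
$$F(u_k)\le F(\bar u)+\delta+\gamma\xi\rho^2\le F(\bar u)+2\xi\Delta .$$
Using $u_k$ also moves $v_{k+1}$ by at most $\xi\rho/\tau\le\xi R$, which adds at most $2\xi\Delta$ to $\Phi_{k+1}$. Therefore $\Phi_{k+1}\le\Phi_k-\tau\Delta/8$. This gives $e_{10T}\le\Phi_{10T}\le\Delta/4$, a contradiction. □

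We can now state the main upper bound.

**Theorem 3.1.** *Assume* (A), (B) *and $K\ge1$, and put $\Lambda=\ln(2+K\ln m)$. The algorithm stops almost surely, and its output satisfies $F_\mu(x)\le F^*+\varepsilon$.*

(1) *With the rule of Lemma 2.1, the expected number of queries is at most*
$$Cm(1+N_\mu)(\ln m)^{2/(3p+3)}\Lambda^2 .$$
*For the minimax problem, $\mu=0$, it is at most*
$$Cm\Big[(K\ln m)^{2/(3p+3)}+(K/m)^{2/(3p+1)}\Big]\Lambda. \tag{16}$$

(2) *For $p=3$, the rule of Lemma 2.2 uses only values, gradients and Hessians. The same bounds hold with $\Lambda+\ln(1+V/\varepsilon)$ in place of $\Lambda$, where $V=\max_{\|x\|\le R}F_\mu(x)-F^*$. The algorithm need not know $V$.*

**Proof:** Correctness follows from Lemma 3.1. There are at most $C\Lambda$ stages. In each of them $\nu\ge(\Delta+\mu\ln m)/(8\ln m)$, so (11) gives
$$T\le1+C\Big(\frac{LR^{p+1}\ln m}{\Delta+\mu\ln m}\Big)^{\frac2{3p+3}}+C\Big(\frac{LR^{p+1}}{m\Delta}\Big)^{\frac2{3p+1}}. \tag{17}$$
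Since $\Delta>\varepsilon$, we have $\ln T\le C\Lambda$ and $\ell\rho^2/\delta\le CKT^3$.

(1) By Proposition 3.1, Step 0 costs at most $2m$ queries, and a stage costs at most $CmT\Lambda$ in expectation. Summing gives the first bound. If $\mu=0$, the term 1 in (17) is absorbed by the next term, and both remaining terms grow geometrically from stage to stage. This gives (16).

(2) Only the estimate for Step A changes. In Step 0 it costs at most $Cm\ln(2+V/\varepsilon)$ queries. In Step 2, convexity gives $G(y_k)\le F^*+\Delta+V$, while $\min_BG\ge F^*-\Delta/4$. Also $\ell\rho^2\ge\frac12\Delta T^{-3(p+1)/2}$. By Proposition 3.1(a), each warm-up costs at most $Cm(\Lambda+\ln(1+V/\varepsilon))$ queries. □

Strong convexity gives a superlinear final phase.

**Theorem 3.2.** *Assume* (A) *and* (B) *with $\mu=0$, and let $f$ be $\sigma$-strongly convex with $\sigma$ known. Put $\kappa=LR^{p-1}/\sigma$ and let $\varepsilon\le\sigma R^2/16$. A restarted algorithm finds an $\varepsilon$-minimizer of $f$ with an expected number of queries at most*
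$$Cm\Big[(\kappa\ln m)^{\frac2{3p+3}}+(\kappa/m)^{\frac2{3p+1}}\Big]\ln(2+\kappa\ln m)+Cm\ln\ln\frac{\sigma R^2}\varepsilon .$$

**Proof:** Use the rule of Lemma 2.1. Maintain a point within distance $r$ of $x^*$, starting with $r=R$, and take it as the origin of the next run. Put $\hat\kappa=4c_1Lr^{p-1}/\sigma$.

While $\hat\kappa>1/2$, run the algorithm with accuracy $\min\{\sigma r^2/8,Lr^{p+1}\}$. By strong convexity this halves $r$. Such a run has $K\le C\hat\kappa$, so the costs (16) sum geometrically to the first term.

Once $\hat\kappa\le1/2$, run only Step 0. With at most $2m$ queries it gives an error of at most $\sigma r^2\hat\kappa/2$. So $r$ may be replaced by $r\sqrt{\hat\kappa}$, and $\hat\kappa$ by $\hat\kappa^{(p+1)/2}$. After $j+1$ such steps the error is at most $\sigma R^22^{-((p+1)/2)^j}$. □

## 4. Lower bounds

As in [4], we hide the links of a chain in random components. Let $u_1,\dots,u_T\in\mathbb R^n$ be orthonormal, $0<a\le T^{-1/2}$ and $\alpha>0$. Write $z_0=a$ and $z_j=u_j^Tx$. Given sets $J_i\subseteq\{1,\dots,T\}$, define
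$$g_i(x)=\sum_{j\in J_i}(z_{j-1}-z_j-\alpha)_+^{p+1}.$$
We call the $j$th summand *link $j$*. Every $g_i$ vanishes near $x^\circ=a\sum_ju_j$, and $\|x^\circ\|\le1$.

To make distant queries useless we add a radial cap, a known device (see, for example, [12]). Fix a convex $C^\infty$ function $\chi$ with $\chi(t)=t_+$ for $|t|\ge1$, and put
$$q(x)=(6^{p+1}+2)(\|x\|-1)_+^{p+1}-1,\qquad f_i=g_i+\chi(q-g_i). \tag{18}$$

**Lemma 4.1.**

(a) *The functions $g_i$ and $f_i$ are convex with $C$-Lipschitz $p$th derivatives. We have $f_i\ge g_i$, with equality for $\|x\|\le1$, and $f_i=q\ge1$ for $\|x\|\ge2$.*

(b) *Let $n\ge T+320mT^2/\alpha^2$, and consider the instances in which the $J_i$ partition $\{1,\dots,T\}$. Suppose that on each of them a randomized algorithm returns, with probability at least $2/3$, a point with $\|x\|\le2$ and $z_T\ge\alpha/2$. Then on some instance it makes more than $mT/48$ expected queries.*

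**Proof:** (a) The vector $(z_{j-1}-z_j)_j$ is the image of $x-x^\circ$ under a linear map of norm at most 2. By Hölder's inequality, $D^pg_i$ is $2^{p+1}(p+1)!$-Lipschitz, and $g_i(x)\le(2+2\|x\|)^{p+1}$. Thus $q\ge g_i+1$ for $\|x\|\ge2$, while $q\le g_i-1$ for $\|x\|\le1$. Together with $\chi\ge0$, this gives the stated relations.

The map $(s,t)\mapsto s+\chi(t-s)$ is convex and nondecreasing in each argument, so $f_i$ is convex. The derivative $D^pq$ is $C$-Lipschitz on $\mathbb R^n$. On $\|x\|\le3$ the derivatives of $q$ and $g_i$ up to order $p$ are bounded by $C$, since those of $g_i$ vanish at $x^\circ$. The chain rule now gives the Lipschitz bound for $D^pf_i$.

(b) Choose the frame $(u_j)$ uniformly. Independently, choose $\pi_1,\dots,\pi_T$ independent and uniform in $\{1,\dots,m\}$, and put $J_i=\{j:\pi_j=i\}$. If the assertion fails, stopping the algorithm after $mT/16$ queries leaves a success probability of at least $1/3$. It therefore suffices to show that a deterministic algorithm with this budget succeeds with probability at most $0.3$.

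Run it against a simulated oracle with a counter $k$, initially zero. On the query $(i,x)$, the oracle first increases $k$ by one if $k<T$ and $i=\pi_{k+1}$. It then answers from (18), keeping only the links $j\le k$.

Let $W_j$ be the number of queries taken to move the counter from $j-1$ to $j$, with $W_j=\infty$ if this never happens. Given the frame and $\pi_1,\dots,\pi_{j-1}$, the indices tried until $\pi_j$ is hit follow a fixed list. So $\Pr(W_j\le m/8)\le1/8$. Reaching $T$ within the budget requires $W_j\le m/8$ for at least $T/2$ indices $j$. By Markov's inequality this has probability at most $1/4$.

Call a query point or the output *bad* if $\|x\|\le2$ and $|u_j^Tx|\ge\alpha/2$ for some $j$ exceeding the counter at the time $x$ is chosen. Until the counter reaches $j$, the simulated run depends only on $\pi$ and $u_1,\dots,u_{j-1}$. Given these, $u_j$ is uniform on the unit sphere of a space of dimension more than $n-T$. By Chebyshev's inequality and a union bound over $T$ indices and at most $mT$ points, a bad point occurs with probability at most
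$$\frac{16mT^2}{(n-T)\alpha^2}\le\frac1{20}.$$

If no point is bad, all simulated answers are true. For $\|x\|>2$ both answers come from $q$. For $\|x\|\le2$ and counter value $k$ before the query, the links $j\ge k+2$ vanish near $x$, and link $k+1$ is included whenever it belongs to the queried component. Hence the true run succeeds with probability at most $1/4+1/20=0.3$. □

**Theorem 4.1.** *Let $p\ge2$, $m\ge2$ and $\mu\in[0,\infty]$. Consider algorithms for finding an $\varepsilon$-minimizer of $F_\mu$ on all instances satisfying* (A) *and* (B).

(1) *If $N_\mu\ge C$ and $n\ge CmN_\mu^5$, every randomized algorithm with success probability at least $2/3$ makes at least $cmN_\mu$ expected queries on some instance.*

(2) *If $K\ge C$ and $n\ge CmK^{2/(3p+1)}$, every deterministic algorithm makes at least $cmK^{2/(3p+1)}$ queries on some instance.*

**Proof:** Take $a=T^{-1/2}$ and $\alpha=a/(4T)$, and put $\eta=(2T^{3/2})^{-(p+1)}$. The minimum of $F_\mu$ is zero and is attained at $x^\circ$. If $z_T<\alpha/2$, then $\sum_j(z_{j-1}-z_j-\alpha)\ge a/2$. By Jensen's inequality, the links then have mean value at least $\eta$.

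(1) If $z_T<\alpha/2$ or $\|x\|>2$, we get $F_0(x)\ge\eta$ and $F_\infty(x)\ge T\eta/m$. By Proposition 2.1,
$$F_\mu(x)\ge\max\{\eta-\mu\ln m,\ T\eta/m\}.$$
Replace $f_i(x)$ by $cLR^{p+1}f_i(x/R)$, so that (A) and (B) hold and $\eta$ is multiplied by $cLR^{p+1}$. For $T=\lfloor c'N_\mu\rfloor$ with $c'$ small, the resulting bound exceeds $\varepsilon$. Now apply Lemma 4.1(b).

(2) We use the functions $g_i$ and a resisting oracle as in [14]. Divide the first $T\lfloor m/2\rfloor$ queries into $T$ rounds of equal length. In round $j$, answer using only the links $1,\dots,j-1$. After that round, put link $j$ in every component not queried in it. Choose $u_j$ orthogonal to the earlier $u_l$ and to all query points so far. These answers agree with the final instance: link $j$ is absent from the components queried in round $j$, and later links vanish near the query points.

If the algorithm stops within these rounds, treat any remaining rounds as empty and choose $u_T$ orthogonal to the output as well. Every link lies in at least $m/2$ components, so the output has $F_\mu\ge F_\infty\ge T\eta/2$. Scale as before and take $T=\lfloor cK^{2/(3p+1)}\rfloor$. □

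Both phases in Theorem 3.2 are also necessary.

**Theorem 4.2.** *Consider randomized algorithms that solve* (1) *to accuracy $\varepsilon$, with probability at least $2/3$, whenever* (A) *and* (B) *hold and every $f_i$ is $\sigma$-strongly convex. In sufficiently high dimension, the worst-case expected number of queries is at least*

(1) *$cm\big[\kappa^{2/(3p+3)}+(\kappa/m)^{2/(3p+1)}\big]$, if $\kappa\ge C$ and $\varepsilon\le\sigma R^2/2$;*

(2) *$cm\ln\ln(1/\varepsilon)$, if $p,m,L,R,\sigma$ are fixed and $\varepsilon$ is sufficiently small.*

**Proof:** (1) Take the instances of Theorem 4.1(1) for $\mu=0$ and accuracy $\sigma R^2$, and add $\frac\sigma2\|x\|^2$ to every component. This does not change $L$. The new minimum is at most $\sigma R^2/2$, so the new minimizer has norm at most $R$. An $\varepsilon$-minimizer of the new problem solves the old one to accuracy $\sigma R^2$.

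(2) By scaling, assume $R=1$. Take
$$T=\Big\lfloor\frac{\ln\ln(1/\varepsilon)}{2\ln p}\Big\rfloor,\qquad a=\frac1{2\sqrt T},$$
and let the $J_i$ form a partition. Introduce variables $s\in\mathbb R^m$ with mean $\bar s$. With $f_i$ from (18) and $c$ small enough for (A), use the components
$$cLf_i(x)+A(s_i-\bar s)+\tfrac\sigma2(\|x\|^2+\|s\|^2).$$
Their maximum is at least their mean, hence at least $U_\alpha(x)+\frac\sigma2\|s\|^2$, where
$$U_\alpha(x)=\frac{cL}m\sum_j(z_{j-1}-z_j-\alpha)_+^{p+1}+\frac\sigma2\|x\|^2 .$$
As $U_\alpha(x^\circ)=\sigma/8$, the minimizer $x_\alpha$ of $U_\alpha$ has norm at most $1/2$. Taking $x=x_\alpha$ and $s_i=-cLg_i(x_\alpha)/A$ makes all components equal. So for $A$ large, independently of the frame and the partition, the optimal value is at most $U_\alpha(x_\alpha)+\varepsilon$. For small $\varepsilon$ this gives (B), and every $\varepsilon$-minimizer satisfies
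$$\|x-x_\alpha\|\le2\sqrt{\varepsilon/\sigma}. \tag{19}$$

The minimizer of $U_0$ has $z_0\ge z_1\ge\dots\ge z_T\ge0$, because taking positive parts and then running minima cannot increase $U_0$. With $\beta=cL(p+1)/m$, its optimality conditions give
$$\beta(z_{j-1}-z_j)^p=\sigma\sum_{l\ge j}z_l\le\sigma Tz_j .$$
Hence $z_j\ge\zeta z_{j-1}^p$, where $\zeta=\min\{1/2,\beta/(2^p\sigma T)\}$. It follows that $z_T\ge(\zeta a)^{p^T}=\varepsilon^{o(1)}$, which exceeds $2\sqrt{\varepsilon/\sigma}$ for small $\varepsilon$.

The point $x_\alpha$ is continuous in $\alpha$. For sufficiently small $\alpha>0$, (19) therefore forces $\|x\|\le2$ and $z_T\ge\alpha/2$. Lemma 4.1(b) completes the proof. □

## 5. Concluding remarks

For convex minimax problems, exponential smoothing attains the optimal dimension-free query complexity at every order $p\ge2$, up to logarithms. Formula (3) also shows when the nonsmoothness matters. If $m\le K^{2/(3p+3)}$, minimizing the maximum costs no more than minimizing the average, up to logarithms. For larger $m$, the cost is about $K^{2/(3p+3)}$ passes over the components. This is fewer than the $K^{2/(3p+1)}$ queries needed for one smooth function.

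We have not determined whether the logarithms in (16) are necessary. Nor have we bounded the arithmetic cost of the subproblems. They are explicit convex programs for $p=2$, and for $p=3$ with Lemma 2.2. For $p\ge4$, evaluating (4) may require a nonconvex maximization.

## References

1. Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," Mathematical Programming, vol. 178, pp. 327–360, 2019.
2. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," NeurIPS, 2022.
3. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle," NeurIPS, 2020.
4. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: near-optimal minimization of the maximal loss," COLT, 2021; arXiv:2105.01778.
5. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions," SODA, 2024; arXiv:2311.10886.
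6. N. Doikov and Yu. Nesterov, "Convex optimization based on global lower second-order models," NeurIPS, 2020.
7. N. Doikov and Yu. Nesterov, "High-order optimization methods for fully composite problems," SIAM J. Optimization, vol. 32, 2022.
8. B.W. Kort and D.P. Bertsekas, "A new penalty function method for constrained minimization," Proc. IEEE Conference on Decision and Control, 1972.
9. J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," SIAM J. Optimization, vol. 25, pp. 829–855, 2015.
10. R.D.C. Monteiro and B.F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," SIAM J. Optimization, vol. 23, pp. 1092–1125, 2013.
11. Yu. Nesterov, "Superfast second-order methods for unconstrained convex optimization," J. Optimization Theory and Applications, vol. 191, pp. 1–30, 2021.
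12. M. Rudomanov, I. Fomin, A.V. Gasnikov and F.S. Stonyakin, "Descending Everest, Part II: oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions," arXiv:2611.04171, 2026.
13. S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," J. Machine Learning Research, vol. 14, pp. 567–599, 2013.
14. B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.
15. S. Xu, "Smoothing method for minimax problems," Computational Optimization and Applications, vol. 20, pp. 267–279, 2001.
16. X. Zhang, L. Chen, Z. Li and J. Zhang, "Near-optimal second-order convex finite-sum optimization under individual smoothness," arXiv:2610.42040, 2026.
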